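# An elementary derivation of the density of a Ferguson–Dirichlet random mean over an n-dimensional ball and its surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickey, Jiang and Kuo expressed the density of the mean of a Ferguson–Dirichlet process, with uniform parameter measure on a sphere or ball in $\mathbb R^n$, $n\ge2$, through a one-dimensional density. We give a short proof that uses one distributional equation and polar coordinates, with no integral transform or inversion theorem. It also establishes that the density exists. Their formula is proved for every total mass $c>0$, except on the circle with $c\le 1/2$. There we show that it fails as printed, and obtain the correct density from the Poisson kernel. The results carry over to solid ellipsoids, and to ellipsoidal surfaces carrying the affine image of the uniform measure.

*AMS subject classifications:* primary 62E15, 60G57; secondary 60E05.

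*Keywords:* Distributional equation; Ferguson–Dirichlet process; Poisson kernel; Random mean; Spherically symmetric distribution.

## 1. Introduction

Ferguson [6] defined the Ferguson–Dirichlet process in 1973, and the distribution of its mean has been studied at length. On the line it was found by Cifarelli and Regazzini [1]; see also [15] and the survey [13]. In several dimensions explicit answers are scarce. Rotation-invariant parameter measures, which are natural for directional data, provide some of them. Jiang [8] treated the circle, Jiang et al. [9] the ellipse, and Jiang and Kuo [10] the sphere in three-space. Dickey et al. [3, Theorem 3.3] then gave the density for spheres and balls in every dimension $n\ge2$.

The proof in [3] derives the $c$-characteristic function of a general functional and evaluates it by repeated integration in spherical coordinates. A uniqueness theorem for that transform identifies the one-dimensional margin. The joint density is then read off from an inversion formula in Lord's study of the Hankel transform [14].

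The closest work is that of Letac and Piccioni. They gave a short computation of the transform [11, Theorem 16]. They also observed that the symmetry and the margin of the mean can be read directly from the parameter measure [12, Section 2, Example 4], and combined this with hypergeometric identities and a moment calculation to solve the case of the circle. Their observation followed by Lord's formula is the shortest route to the theorem that we know of in the literature. That route leaves the inversion to a citation, and it does not show that the joint density exists or that the formula applies to it.

We use the same observation and replace the inversion by two elementary facts. Integrating out two coordinates of a spherical density is undone by one differentiation, and the planar margin is the projection of the three-dimensional one. The first fact is classical: it is the step behind Matheron's *montée* and *descente* (see [2]; see also [4, 14]). Together they give the formulas for both parities. Our contribution is this arrangement, a short argument for the existence of the density, and a direct verification for the circle. No result of the papers cited is assumed.

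Two statements of [3] need correction. The even-dimensional formula is false for the circle when $c\le1/2$, and the result for an ellipsoidal surface can fail if the parameter measure is taken to be surface area. We prove both assertions. The density is still obtained for every sphere and ball with $n\ge 2$ and every $c>0$.

The paper is arranged as follows. Section 2 contains two lemmas. Section 3 proves the main result, Theorem 3.2, and extends it to ellipsoids. Section 4 concludes. The two appendices are not used in the proof of Theorem 3.2. They evaluate the one-dimensional density, for which [3] refers to [15], and show that the formulas define smooth functions throughout the open ball.

## 2. Properties of random means and of spherical densities

**Definition 2.1.** Let $\mu$ be a measure on a Euclidean space, with bounded support and total mass $c\in(0,\infty)$. A random probability measure $U$ is a Ferguson–Dirichlet process with parameter $\mu$ if, for each finite Borel partition $B_1,\dots,B_m$, the vector $(U(B_i))_i$ has the Dirichlet distribution with parameter $(\mu(B_i))_i$. Its random mean is $X_\mu=\int y\,dU(y)$.

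The only property of the process that we need is the following well-known characterization [5, 16]. We include the standard proof.

**Lemma 2.1.** *Let $V$ have density $cv^{c-1}$ on $(0,1)$, and let $Y$ have distribution $\mu/c$. The distribution of $X_\mu$ is the only distribution with bounded support that satisfies*

$$X\overset{d}{=}VX+(1-V)Y,\qquad X,\ V,\ Y\ \text{independent}.\tag{1}$$

**Proof.** Take $U,V,Y$ independent and put $U^*=VU+(1-V)\delta_Y$. Fix a partition, discard its $\mu$-null cells, and let $a_i=\mu(B_i)$. We may write $U(B_i)=G_i/G$ and $V=G/(G+G_0)$, where $G_0,G_1,\dots,G_m$ are independent gamma variables with shapes $1,a_1,\dots,a_m$, and $G=G_1+\dots+G_m$.

Given $Y\in B_j$, the vector $(U^*(B_i))_i$ is therefore Dirichlet with $a_j$ raised by one. Its density relative to the distribution of $(U(B_i))_i$ is $cu_j/a_j$. Averaging with the weights $a_j/c$ gives $\sum_ju_j=1$. So simple functions have integrals with the same distribution under $U^*$ as under $U$, and uniform approximation of $y\mapsto y$ gives (1).

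Now apply the same $k$ independent random maps $x\mapsto V_jx+(1-V_j)Y_j$ to two bounded solutions. Their distributions do not change, while their distance is multiplied by $V_1\cdots V_k$, which tends to $0$. Hence the distributions coincide. □

Applying an affine map to both sides of (1) gives the next corollary.

**Corollary 2.1.** *For every affine map $A$ between Euclidean spaces, $A(X_\mu)\overset d=X_{\mu\circ A^{-1}}$.*

Next, let $p_N(|z|)$ be a probability density on $\mathbb R^N$, with $p_N=0$ on $[r,\infty)$. For $1\le k<N$, the first $k$ coordinates have density $p_k(|x|)$, where

$$p_k(s)=\int_{\mathbb R^{N-k}}p_N\Big(\sqrt{s^2+|y|^2}\Big)\,dy .$$

Throughout, we write

$$\Lambda=\frac{-1}{2\pi s}\,\frac{d}{ds}.$$

**Lemma 2.2.** *Let $N\ge3$.*

(a) *If $1\le k\le N-2$, then $p_k$ is locally absolutely continuous on $(0,\infty)$, and $p_{k+2}=\Lambda p_k$ almost everywhere. If $k\le N-4$, the identity holds everywhere on $(0,\infty)$.*

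(b) *For $0<s<r$,*
$$p_2(s)=\frac{-1}{\pi}\int_s^r\frac{p_1'(t)}{\sqrt{t^2-s^2}}\,dt .$$

**Proof.** By Tonelli's theorem and polar coordinates in the plane,

$$p_k(s)=\int_{\mathbb R^2}p_{k+2}\Big(\sqrt{s^2+|y|^2}\Big)\,dy=2\pi\int_s^\infty t\,p_{k+2}(t)\,dt .$$

This is finite for $s>0$, because $t^{k+1}p_{k+2}(t)$ is integrable. Differentiation gives the first assertion of (a). If $k\le N-4$, that assertion makes $p_{k+2}$ continuous, and the second follows.

For (b), integrate out one coordinate instead of two:

$$p_2(s)=\int_{\mathbb R}p_3\Big(\sqrt{s^2+y^2}\Big)\,dy=\int_s^r\frac{2t\,p_3(t)}{\sqrt{t^2-s^2}}\,dt .$$

By (a), $2t\,p_3(t)=-p_1'(t)/\pi$ almost everywhere. □

## 3. Random means with parameter measure over an n-dimensional ball and its surface

Fix $r,c>0$. Let $\mu_n$ and $\nu_n$ be the uniform measures of total mass $c$ on the sphere $|y|=r$ and on the ball $|y|\le r$ in $\mathbb R^n$. For $n\ge2$, define

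$$d\alpha_n(y)=\frac{c\,(r^2-y^2)^{(n-3)/2}}{B\left(\frac12,\frac{n-1}2\right)r^{n-2}}\,dy,\qquad -r<y<r .$$

The random means to be studied are

$$\widetilde S_n=X_{\mu_n},\qquad \widetilde B_n=X_{\nu_n},\qquad \widetilde R_n=X_{\alpha_n}.$$

We first reduce all three to the sphere. The following statement contains Theorem 3.2 of [3], apart from the trivial case of the two-point sphere.

**Theorem 3.1.** *For $N\ge2$, the vector $\widetilde S_N$ has a density of the form $p_N(|z|)$, with $p_N=0$ on $[r,\infty)$. Its first coordinate is distributed as $\widetilde R_N$. If $N\ge3$, its first $N-2$ coordinates are distributed as $\widetilde B_{N-2}$.*

**Proof.** Let $Y$ be uniform on the sphere, and let $y$ consist of its first $k<N$ coordinates. Writing $Y$ as a normalized Gaussian vector shows that $y$ is spherically symmetric and that $|y|^2/r^2$ is $\mathrm{Beta}(k/2,(N-k)/2)$. So $y$ has density proportional to $(r^2-|y|^2)^{(N-k-2)/2}$. Thus $\mu_N$ projects to $\alpha_N$ for $k=1$, and to $\nu_{N-2}$ for $k=N-2$ (Archimedes' theorem). It is also invariant under orthogonal maps. Corollary 2.1 now gives both margins and the spherical symmetry of $X=\widetilde S_N$.

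By (1), $|X|^2\overset d=|Y+V(X-Y)|^2$. Since $Y$ has no atoms and is independent of $X$, we have $X\ne Y$ almost surely. Given $(X,Y)$, the right side is therefore a nonconstant polynomial in $V$, and so it has a density. Hence $|X|$ has a density on $(0,r)$. By spherical symmetry, $X$ has a density of the stated form. □

Lemma 2.2 requires three dimensions, so the circle is treated separately. Its distribution is known [8, 9, 12]; we have not met the following proof elsewhere.

**Lemma 3.1.** *For every $c>0$, the density of $\widetilde S_2$ is*
$$q(x)=\frac{c}{\pi r^{2c}}\,(r^2-|x|^2)^{c-1},\qquad |x|<r .$$

**Proof.** By scaling, take $r=1$. Let $X$ have density $q$, and fix $|y|=1$ and $|x|<1$. Put $a=1-|x|^2$ and $b=|x-y|^2$. Then

$$1-\Big|y+\frac{x-y}{v}\Big|^2=\frac wv,\qquad\text{where } w=a+b-\frac bv,\quad dw=\frac{b}{v^2}\,dv .$$

The density of $y+V(X-y)$ at $x$ is therefore

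$$\int_0^1cv^{c-3}\,q\Big(y+\frac{x-y}v\Big)\,dv=\frac{c^2}{\pi b}\int_0^aw^{c-1}\,dw=q(x)\,\frac{1-|x|^2}{|x-y|^2}.$$

The last factor is the Poisson kernel, whose average over $|y|=1$ is $1$. So $q$ solves (1), and Lemma 2.1 applies. □

We can now prove Theorem 3.3 of [3].

**Theorem 3.2.** *Let $n\ge2$ and $r,c>0$. Consider either $\widetilde S_n$, with $N=n$, or $\widetilde B_n$, with $N=n+2$. This vector has a density $h$ that vanishes for $|x|\ge r$, and $\widetilde R_N$ has a density $f$ that is continuous on $(0,r)$. For almost every $s=|x|\in(0,r)$:*

(i) *if $n=2m+1$, then*
$$h(x)=\Lambda^mf(s);\tag{2}$$

(ii) *if $n=2m+2$, and either $N\ge3$ or $c>1/2$, then*
$$h(x)=\Lambda^m\left(\frac{-1}{\pi}\int_s^r\frac{f'(t)}{\sqrt{t^2-s^2}}\,dt\right).\tag{3}$$

*In the one remaining case, that of $\widetilde S_2$ with $c\le1/2$, formula (3) is false and $h$ is given by Lemma 3.1.*

**Proof.** By Theorem 3.1, we may take $h(x)=p_n(|x|)$ and $f=p_1$, both margins of the density of $\widetilde S_N$. Suppose $N\ge3$. Applying Lemma 2.2(a) $m$ times gives $p_n=\Lambda^mp_1$ for odd $n$ and $p_n=\Lambda^mp_2$ for even $n$. The first identity is (2). By Lemma 2.2(b), the second is (3).

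Suppose $N=2$, so that $h=q$. Integrating one coordinate out of $(r^2-|z|^2)_+^{\beta}$, with $\beta>-1$, raises the exponent by $1/2$, up to a constant factor. Hence $f(t)\propto(r^2-t^2)^{c-1/2}$. If $c>1/2$, then $q$ is also the planar margin of the density proportional to $(r^2-|z|^2)^{c-3/2}$ on the ball in $\mathbb R^3$. Lemma 2.2(b), applied to that density, gives (3). If $c\le1/2$, then $f'\ge0$ on $(0,r)$, so the right side of (3) is nonpositive while $q>0$. □

For instance, when $c=1/2$ the variable $\widetilde R_2$ is uniform on $(-r,r)$, and (3) would give $h=0$.

The next proposition makes $f$ explicit and shows that (2) and (3) can be read pointwise. Parts (a) and (b) are known [1, 15] and are reproved in Appendix A. Part (c) is proved in Appendix B. Complex powers and logarithms are principal.

**Proposition 3.1.** *Let $N\ge2$, $\alpha=\alpha_N$, and*
$$\Delta(t)=\sin\big(\pi\alpha((-\infty,t))\big)\exp\Big\{-\int\ln|y-t|\,d\alpha(y)\Big\}.$$

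(a) *For $\operatorname{Im}z>0$, we have $E(\widetilde R_N-z)^{-c}=\exp\{-\int\ln(y-z)\,d\alpha(y)\}$.*

(b) *The density of $\widetilde R_N$ is infinitely differentiable on $(-r,r)$, where it equals*
$$f(x)=\frac1\pi\,\frac{d}{dx}\int_{-r}^x(x-t)^{c-1}\Delta(t)\,dt .$$

(c) *In cases (i) and (ii) of Theorem 3.2, the right sides of (2) and (3) exist for all $0<|x|<r$ and extend to infinitely differentiable functions on the open ball.*

**Example 1.** For $c=1$, part (b) gives $f=\Delta/\pi$. With $N=3$ and $r=1$, this is

$$f(s)=\frac e\pi\,K(s)\cos\frac{\pi s}2,\qquad K(s)=(1+s)^{-(1+s)/2}(1-s)^{-(1-s)/2}.$$

By (2), the density of $\widetilde S_3$ is

$$\frac{e\,K(s)}{4\pi^2s}\left(\cos\frac{\pi s}2\,\ln\frac{1+s}{1-s}+\pi\sin\frac{\pi s}2\right),\qquad s=|x|<1,$$

as found in [10]. □

**Remark 3.1.** The $c$-characteristic functions in [3, Theorem 3.1] also follow. Let $X$ be $\widetilde S_n$ or $\widetilde B_n$, with $N$ as in Theorem 3.2. By Theorem 3.1, $t\cdot X\overset d=-|t|\widetilde R_N$. For $0<|t|<1/r$, put $z=i/|t|$ in Proposition 3.1(a), divide by $(-z)^{-c}$, and expand the logarithm. The odd moments of $\alpha_N$ vanish, and the moment of order $2k$ is $cr^{2k}(\frac12)_k/(\frac N2)_k$, where $(a)_k=a(a+1)\cdots(a+k-1)$. Hence

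$$E(1-it\cdot X)^{-c}=\exp\left\{\sum_{k\ge1}\frac{c\,(\frac12)_k}{2k\,(\frac N2)_k}\,(-r^2|t|^2)^k\right\}.$$

We turn last to ellipsoids, the subject of [3, Theorem 3.4].

**Theorem 3.3.** *Let $n\ge2$, $r=1$ and $A(y)=Py+b$, with $P$ invertible. The random means with parameters $\mu_n\circ A^{-1}$ and $\nu_n\circ A^{-1}$ have densities*
$$|\det P|^{-1}\,h\big(P^{-1}(x-b)\big),$$
*where $h$ is the density of $\widetilde S_n$ and of $\widetilde B_n$, respectively.*

**Proof.** Apply Corollary 2.1 and change variables. □

**Remark 3.2.** The measure $\nu_n\circ A^{-1}$ is uniform on the solid ellipsoid. In general $\mu_n\circ A^{-1}$ is not proportional to surface area, and the "Lebesgue measure" on the surface in [3] must be understood as this image measure. Indeed, (1) gives $\operatorname{Var}X_1=\operatorname{Var}Y_1/(c+1)$ for the first coordinates. On the ellipse with semi-axes $1$ and $\varepsilon$, the image measure has $\operatorname{Var}Y_1=1/2$. Under normalized arc length, $\operatorname{Var}Y_1\to1/3$ as $\varepsilon\to0$. The two random means therefore differ in distribution for small $\varepsilon$.

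## 4. Conclusions

Equation (1) yields the symmetry, the margins and the absolute continuity of the random mean. Polar coordinates then give the formulas of Dickey, Jiang and Kuo for all balls with $n\ge2$ and all spheres with $n\ge3$. For the circle, the Poisson kernel gives the density for every $c>0$. Their formula holds there exactly when $c>1/2$.

## Appendix A. Proof of Proposition 3.1(a) and (b)

Write $R=\widetilde R_N$ and $M(z)=E(R-z)^{-c}$.

**(a)** For $a,b$ in the lower half-plane,

$$\int_0^1cv^{c-1}\big(va+(1-v)b\big)^{-c-1}dv=\left[\frac{v^c}{b\,(va+(1-v)b)^{c}}\right]_0^1=a^{-c}b^{-1}.$$

Take $a=R-z$ and $b=Y-z$. Equation (1) then gives $E(R-z)^{-c-1}=M(z)\,E(Y-z)^{-1}$, that is,

$$M'(z)=M(z)\int(y-z)^{-1}d\alpha(y).$$

So $M(z)\exp\{\int\ln(y-z)\,d\alpha(y)\}$ is constant. Letting $z\to i\infty$ shows that the constant is $1$.

**(b)** The density of $\alpha$ lies in $L^{3/2}$. By (a) and Hölder's inequality, $M$ extends continuously to the real axis. There $\operatorname{Im}M(t)=\Delta(t)$, which vanishes for $t\le-r$.

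Fix $x\in(-r,r)$. Let $\gamma$ be the polygonal path through $-2r$, $-2r+i$, $x+i$ and $x$. For $\xi\in[-r,r]$, put

$$\varphi(z)=\Big(\frac{x-z}{\xi-z}\Big)^c .$$

This function is holomorphic off the segment joining $x$ and $\xi$, and satisfies $\varphi(\bar z)=\overline{\varphi(z)}$. In the upper half-plane it equals $(x-z)^c(\xi-z)^{-c}$. We claim that

$$\operatorname{Im}\int_\gamma\varphi(z)\,dz=\pi c\,(x-\xi)_+ .\tag{A.1}$$

If $\xi\ge x$, move $\gamma$ onto $[-2r,x]$, where $\varphi$ is real. If $\xi<x$, then $\gamma$ and its reversed mirror image form a clockwise contour around the segment, touching it only at $x$, where $\varphi\to0$. The integral over this contour is $2i\operatorname{Im}\int_\gamma\varphi$. It also equals $2\pi ic(x-\xi)$, because $\varphi(z)=1+c(\xi-x)/z+O(z^{-2})$ at infinity. This proves (A.1).

On the last side of $\gamma$ we have $|x-z|\le|\xi-z|$, and the other two sides stay away from $[-r,r]$. So $\varphi$ is bounded on $\gamma$, uniformly in $\xi$. Put $\xi=R$ in (A.1), take expectations, and move $\gamma$ onto the real axis:

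$$\pi c\,E(x-R)_+=\operatorname{Im}\int_\gamma(x-z)^cM(z)\,dz=\int_{-r}^x(x-t)^c\Delta(t)\,dt .$$

Differentiating once gives

$$\pi P(R\le x)=\int_{-r}^x(x-t)^{c-1}\Delta(t)\,dt.\tag{A.2}$$

It remains to show that (A.2) is smooth. Suppose that $\kappa$ is locally integrable and smooth away from $0$, and that $g$ is integrable, of bounded support, and smooth on an open interval $I$. Then $\kappa*g$ is smooth on $I$. To see this, write $g=\chi g+(1-\chi)g$, where $\chi$ is a smooth cutoff supported in $I$ and equal to $1$ near the point considered. Differentiate $\chi g$ in the first convolution and $\kappa$ in the second.

Taking $\kappa=\ln|\cdot|$ and $g$ the density of $\alpha$ shows that $\Delta$ is smooth on $(-r,r)$. Taking $\kappa(t)=t_+^{c-1}$ and $g=\Delta\mathbf 1_{(-r,r)}$ shows the same for (A.2). Its derivative gives (b). □

## Appendix B. Proof of Proposition 3.1(c)

If $g$ is smooth and even on $(-r,r)$, then so is

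$$\Lambda g(s)=\frac{-1}{2\pi}\int_0^1g''(\lambda s)\,d\lambda .$$

In the variable $u=s^2$ we have $\Lambda=-\pi^{-1}d/du$. Since $f$ is smooth and even, it follows that $F(u)=f(\sqrt u)$ is smooth on $[0,r^2)$. This settles (2).

The function in parentheses in (3) is

$$\frac{-1}\pi\int_u^{r^2}F'(v)\,(v-u)^{-1/2}\,dv .$$

Here $F'$ is integrable near $r^2$ by Lemma 2.2(a), applied as in the proof of Theorem 3.2. Fix $u_0<r^2$, and split $F'$ with a smooth cutoff $\chi$ that equals $1$ on $[0,u_0]$ and vanishes near $r^2$. The part containing $\chi F'$ is a multiple of $\int_0^\infty(\chi F')(u+w)\,w^{-1/2}dw$, which is smooth in $u\ge0$. The other part is smooth for $u<u_0$. So the right side of (3) is a smooth function of $|x|^2\in[0,r^2)$. □
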